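# The Price of a Moving Subspace: Optimal Rates for Private ERM with Low-Rank Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected DP-SGD avoids the ambient dimension when the per-example gradients at each parameter $w$ span a known $k$-dimensional subspace, even if that subspace changes with $w$. We ask whether such a problem is as easy as a $k$-dimensional one, and show that it is not. For convex, Lipschitz, $\rho$-smooth losses and $\mathrm{polylog}(n)\le k\le n\epsilon$, the minimax excess empirical risk under pure $\epsilon$-differential privacy is
$$\tilde\Theta\Big(\min\Big\{\frac{k\rho^{1/3}}{n\epsilon},\ \sqrt{\frac{k}{n\epsilon}}\Big\}\Big).$$
For a fixed subspace it is $\Theta(k/(n\epsilon))$. We also determine the transition to approximate privacy. Even without privacy, knowing a moving subspace of polylogarithmic dimension saves only logarithmic factors in the worst-case number of gradient rounds. The lower bounds come from a family of $2^N$ convex functions in $\mathrm{poly}(N)$ dimensions with disjoint sets of near-minimizers, of which only $O(\log^3N)$ are distinct near any given point.

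## 1 Introduction

In private empirical risk minimization (ERM), one minimizes $\hat L_n(w)=\frac1n\sum_{i=1}^n\ell(w,z_i)$ subject to differential privacy (Dwork et al., 2006). For convex Lipschitz losses on the unit ball of $\mathbb R^p$, the optimal excess risk is about $p/(n\epsilon)$ under pure privacy and $\sqrt p/(n\epsilon)$ under approximate privacy (Bassily et al., 2014). Neither bound is useful for very large models.

Zhou, Wu and Banerjee (2020) replace $p$ by the rank $k$ of the gradient second moment $\Sigma(w)=\mathbb E[\nabla\ell(w,z)\nabla\ell(w,z)^\top]$. Their method, PDP-SGD, estimates the range $V(w)$ of this matrix from public data and projects each noisy gradient onto it. For convex losses they obtain $O(k/(n\epsilon))$ under approximate privacy, plus a subspace estimation error. They point out that, unlike in related work, $V(w)$ may move during training.

A fixed subspace makes the problem $k$-dimensional. The exponential mechanism then gives risk $O(k/(n\epsilon))$ with pure privacy, and cutting planes reach accuracy $\alpha$ with $O(k\log(1/\alpha))$ gradients. It is natural to ask:

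*If the gradient subspace is known exactly at every point, does it matter that it moves?*

We answer this question up to logarithmic factors.

**Complexity of moving subspaces.** We construct $2^{\tilde\Omega(1/\alpha^2)}$ convex functions, no two of which share an $\alpha$-minimizer, whose gradients span $O(\log^3(1/\alpha))$ dimensions at every point. As a result,
$$\tilde\Omega\big(\min\{1/\alpha^2,\ \sqrt{\rho/\alpha}\}\big)$$
rounds of gradient queries are necessary, even with polynomially many queries per round. Gradient descent and its accelerated version attain this bound without any subspace information.

**Optimal private rates.** For $\mathrm{polylog}(n)\le k\le n\epsilon$ and $0\le\delta\le\min\{e^{-k},\epsilon^2\}$, the minimax excess risk is
$$\tilde\Theta\Big(\frac{\sqrt{kD}}{n\epsilon}\Big),\qquad D=\min\big\{\ln(1/\delta),\ n\epsilon,\ k\rho^{2/3}\big\}.\tag{1}$$
For a fixed subspace, $D$ is replaced by $k$. Without smoothness, motion therefore changes the exponent of $n$ under pure privacy from $1$ to $1/2$. With smoothness it costs a factor $\rho^{1/3}$, which a new polynomial-time algorithm attains.

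**Related work.** Kairouz et al. (2020) also use a subspace oracle, but require the span of all gradients along the trajectory to have small dimension. Song et al. (2021) and Li et al. (2022) obtain rank-dependent bounds from fixed subspaces. Singhal and Steinke (2021), Tsfadia (2024) and Kaplan et al. (2024) estimate a subspace privately, and Ullah et al. (2024) study the limits of public samples. Our lower bounds persist when subspace estimation is free. To our knowledge, the best previous lower bounds in this model were the $k$-dimensional ones.

Several of our tools are borrowed. Maxima with decreasing offsets are from Nemirovski and Yudin (1983) and Nemirovski (1994), and local smoothing is from Guzmán and Nemirovski (2015). In their $N$-step hard families, the possible gradients at one point can span $N$ dimensions. Reducing this to $O(\log^3N)$ is our main technical step. The passage from a packing to a privacy lower bound follows Hardt and Talwar (2010) and Bassily et al. (2014).

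Our algorithm builds on accelerated proximal iterations (Güler, 1992; Monteiro and Svaiter, 2013) and tree aggregation (Dwork et al., 2010; Chan et al., 2011). Zhang et al. (2022) applied tree aggregation to gradient differences, with error linear in $\rho$. The exponent $2/3$ parallels ball acceleration (Carmon et al., 2020), and our path-length estimate is a noisy, constrained relative of those of Gupta et al. (2021).

## 2 Preliminaries

The dataset is $S=(z_1,\dots,z_n)\in\mathcal Z^n$ with $n\ge2$. We minimize $\hat L_n$ over the unit ball $\mathcal H\subset\mathbb R^p$, and $w^\star$ is a minimizer.

**Notation.** Norms are Euclidean, $\Pi$ is the projection onto $\mathcal H$, and $x_+=\max\{x,0\}$. Throughout, $0<\epsilon\le1$, $0\le\delta\le1/e$ and $1\le\rho\le\infty$, and $D$ is as in (1). The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides logarithmic factors, none of which depends on $p$.

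**Definition 1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all $S,S'$ differing in one entry. The case $\delta=0$ is pure privacy.

**Assumption 1.** Each $\ell(\cdot,z)$ is convex, differentiable and $1$-Lipschitz on $\mathbb R^p$, and its gradient is $\rho$-Lipschitz.

**Assumption 2.** For every $w\in\mathbb R^p$, the space $V(w)=\operatorname{span}\{\nabla\ell(w,z):z\in\mathcal Z\}$ has dimension at most $k$.

For a distribution of full support on a finite $\mathcal Z$, the space $V(w)$ is the range of $\Sigma(w)$. Our algorithms use gradients and an oracle for $V(w)$, which models error-free subspace identification. Our lower bounds allow the algorithm to know $\ell$ and $\mathcal Z$, and hence $V$, completely.

## 3 Private Descent along a Moving Subspace

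Under pure privacy, every separately released gradient consumes part of the budget. A difference of gradients at nearby points $q,q'$ is cheaper: it has small sensitivity and lies in $V(q)+V(q')$, a space of dimension at most $2k$. Tracking the gradient along a path therefore costs about $\rho$ times the length of the path, plus a constant for each jump. Algorithm 1 makes $K$ jumps and otherwise travels a distance $\tilde O(K^{-1/2})$. The total cost $K+\rho/\sqrt K$ is smallest at $K\approx\rho^{2/3}$.

For finite $\rho$ and a large absolute constant $C_0$, set
$$\Lambda=\lceil8\log_2n\rceil+1,\quad \theta=\tfrac12\rho^{-2/3},\quad B=C_0\Lambda^{3/2}\rho^{2/3},\quad \beta=\frac{4B\Lambda}{n\epsilon},\quad \sigma=4\beta\Lambda(k+\Lambda).$$
Let $A_t=(1-\theta)^{-t}$. Let $K$ be the largest $t\ge0$ with $A_t\le1/(\sigma\sqrt\theta)$, or $0$ if there is none. The algorithm uses two subroutines.

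- $\mathrm{Noise}(U)$ extends the subspace $U$, by a fixed rule, to dimension $\min\{2k,p\}$. It returns a vector $\xi$ in the extension with density proportional to $e^{-\|\xi\|/\beta}$.
- $\mathrm{Track}(q_j)$, on its $j$-th call overall, incurs cost $c_j=\min\{2,\rho\|q_j-q_{j-1}\|\}$, with $c_1=2$. If $j>n^8$ or $\sum_{i\le j}c_i>B$, the algorithm aborts and outputs $0$. Otherwise the call returns
$$\tilde g_j=\tilde g_{j^-}+\nabla\hat L_n(q_j)-\nabla\hat L_n(q_{j^-})+\mathrm{Noise}\big(V(q_j)+V(q_{j^-})\big).$$
Here $j^-$ is $j$ with its lowest binary one cleared, and terms with index $0$ are omitted.

> **Algorithm 1: Proximal descent with gradient tracking**
>
> Set $w_0=v_0=0$. For $t=1,\dots,K$:
>
> 1. Set $y=(1-\theta)w_{t-1}+\theta v_{t-1}$, $\ \eta=\theta^2A_t$, $\ \rho'=\rho+1/\eta$ and $u_0=\Pi(y)$.
> 2. For $i=0,1,\dots$, set $u'_{i+1}=u_i-\big(\mathrm{Track}(u_i)+(u_i-y)/\eta\big)/\rho'$ and $u_{i+1}=\Pi(u'_{i+1})$. Stop once $\rho'\|u_{i+1}-u_i\|\le4\sigma$.
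> 3. For the final $i$, set $w_t=u_{i+1}$ and $\nu_t=\rho'(u'_{i+1}-u_{i+1})$.
> 4. Set $v_t=v_{t-1}-\theta A_t\big(\nabla\hat L_n(w_t)+\mathrm{Noise}(V(w_t))+\nu_t\big)$.
>
> Output $w_K$.

**Theorem 1 (Privacy).** *Under Assumptions 1 and 2, Algorithm 1 is $(\epsilon,0)$-private.*

### 3.1 Complexity of Moving Gradient Subspaces

In a fixed $k$-dimensional subspace, at most $(3/\alpha)^k$ $1$-Lipschitz functions can have disjoint sets of $\alpha$-minimizers in $\mathcal H$. The next theorem shows that this fails badly when the subspace moves. For binary strings, $u\preceq s$ means that $u$ is a prefix of $s$.

**Theorem 2 (Low-Rank Packing).** *There is an absolute constant $C_1\ge1$ with the following property. For every $N=2^h$ with $h\ge1$, there are $p=O(N^7)$ and convex functions $F_s:\mathbb R^p\to[0,\infty)$, $s\in\{0,1\}^N$, such that:*

1. *Each $F_s$ is $1$-Lipschitz and $C_1h^2N^{3/2}$-smooth, and vanishes at some point of $\mathcal H$.*
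2. *If $s\ne s'$, then $F_s+F_{s'}\ge\Delta:=1/(C_1h\sqrt N)$ everywhere.*
3. *For every $w\in\mathbb R^p$ there is a set $U(w)$ of at most $C_1h^3-1$ strings such that $F_s=F_{s'}$ near $w$ whenever $s$ and $s'$ have the same prefixes in $U(w)$.*

*In particular, at each $w$ the gradients $\nabla F_s(w)$ take at most $C_1h^3$ distinct values.*

View $s$ as a leaf of a binary tree. The function $F_s$ is a smoothed maximum of *progress terms*, one for each ancestor of $s$, and *masks*, which penalize weight placed in subtrees that avoid $s$. Many leaves share each mask. Masks at depths divisible by high powers of two have larger coefficients. Wherever the subtree weight is nearly constant along a branch, a few masks therefore hide all the others.

A *local oracle* at $w$ returns information that depends only on the losses $\ell(\cdot,z_i)$ in an arbitrarily small neighborhood of $w$, such as all their values and gradients.

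**Theorem 3 (Round Complexity).** *For every sufficiently small $\alpha$, there is a loss satisfying Assumptions 1 and 2 with $k=O(\log^3(1/\alpha))$ and $p=\mathrm{poly}(1/\alpha)$ for which the following holds. Suppose a randomized algorithm queries a local oracle at up to $Q$ points per round, and has excess risk at most $\alpha$ with probability at least $2/3$ on every dataset. Then its number of rounds is*
$$\Omega\left(\frac{\min\{1/\alpha^2,\sqrt{\rho/\alpha}\}}{\log^2(1/\alpha)\,\log(Q/\alpha)}\right).$$

Privacy plays no role here. No method based on a local oracle can replace the polynomially many iterations of PDP-SGD by $\mathrm{poly}(k,\log(1/\alpha),\log p)$ iterations.

### 3.2 Empirical Risk Analysis

**Theorem 4 (Upper Bound).** *Under Assumptions 1 and 2, there is an $(\epsilon,\delta)$-private algorithm, making $\mathrm{poly}(n)$ gradient and subspace queries, whose output $\hat w$ satisfies*
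$$\mathbb E\,\hat L_n(\hat w)-\hat L_n(w^\star)=O\Big(\frac{\sqrt{kD}}{n\epsilon}\log^6n\Big).$$

The three terms in $D$ correspond to three algorithms: full-batch PDP-SGD with a tuned step size, the same method with Laplace-type noise, and Algorithm 1. The first two have standard analyses. The next theorem shows that the best of the three is optimal up to logarithmic factors.

**Theorem 5 (Lower Bound).** *Let $C\log^3n\le k\le n\epsilon$ for a large absolute constant $C$, and let $\delta\le\min\{e^{-k},\epsilon^2\}$. There is a loss satisfying Assumptions 1 and 2, with $p=O(n^7)$, such that every $(\epsilon,\delta)$-private algorithm has, on some dataset,*
$$\mathbb E\,\hat L_n(\hat w)-\hat L_n(w^\star)=\Omega\Big(\frac{\sqrt{kD}}{n\epsilon\log^6n}\Big).$$
*The bound also holds when $S$ and a public sample of size $m\le n\epsilon/D$ are drawn i.i.d. from an unknown distribution whose $\Sigma(w)$ has range exactly $V(w)$ for every $w$.*

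Since $p$ is polynomial in $n$, allowing factors of $\log p$ does not help. For pure privacy and $\rho=\infty$, the theorem rules out every bound of the form $\mathrm{poly}(k,\log p)/(n\epsilon)^{1/2+c}$ with $c>0$. For $\delta>e^{-k}$, Theorem 4 already gives the usual $k$-dimensional Gaussian rate.

## 4 Conclusion and Future Work

A known subspace that moves is enough to reduce Gaussian noise. It is not enough to recover the pure-privacy rate or the query complexity of a low-dimensional problem, and we have determined the loss in both cases up to logarithmic factors.

Two questions remain. The first is what happens at constant rank, since our lower bounds need polylogarithmic $k$. The second is whether a uniform eigengap of $\Sigma(w)$, which our construction does not provide, restores the $k$-dimensional rates.

## A The Low-Rank Packing: Proofs for Section 3.1

We first build nonsmooth functions with separated minimizers. We then show that few of them are distinct near any point, and finally smooth them.

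### A.1 Construction

A *node* is a binary string $u$ of length $|u|\le N$. Nodes of length $N$ are *leaves*, and every other node $u$ has children $u0,u1$. Let $\mathrm{ty}(u)$ be the largest $j\le h$ such that $2^j$ divides $|u|$. Set
$$\gamma=\frac1{8N},\quad \tau=\frac\gamma4,\quad W=40h,\quad \phi=\frac\gamma{4W},\quad \omega=\frac1{48h},\quad R=\sqrt{2N},\quad G=3W,\quad J=\Big\lceil\frac{18R^2}{\tau^2}\Big\rceil.$$
Choose unit vectors $e_u\in\mathbb R^p$, one per node, with $|\langle e_u,e_v\rangle|\le1/(2J)$ for $u\ne v$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $p=O(NJ^2)=O(N^7)$. Any $2J$ or fewer of them have a Gram matrix of norm at most $2$.

Define the following functions of $x\in\mathbb R^p$:
$$y_u=\langle e_u,x\rangle,\qquad \zeta_u=(|y_u|-\tau)_+,\qquad M_u=\Big(\sum_{v\succeq u}\zeta_v^2\Big)^{1/2}.$$
Each $M_u$ is convex, being the Euclidean norm of a vector of nonnegative convex functions. For nodes $a\prec b$, the progress terms and masks are
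$$P_a=\tfrac34-y_{a0}-y_{a1}-2\gamma|a|,\qquad H_{a,b}=P_a-\gamma+W_{a,b}M_b,$$
where $W_{a,b}=W+20(\mathrm{ty}(a)+\mathrm{ty}(b))\in[W,2W]$.

The *terms of a leaf* $s$ are the $P_a$ with $a\prec s$, and the $H_{a,b}$ with $a\prec s$, $a\prec b$ and $b\not\preceq s$. Let $g_s$ be the maximum of the terms of $s$.

**Lemma 1.** *Every term is $G$-Lipschitz on $\{\|x\|\le3R\}$. For each $s$ there is $x_s$ with $\|x_s\|\le R$ and $g_s(x_s)\le0$. If $s\ne s'$, then $g_s+g_{s'}\ge1$ everywhere.*

*Proof.* Let $\|x\|\le3R$. If $J$ nodes had $|y_u|>\tau$, the Gram bound would give $J\tau^2<2\|x\|^2\le18R^2$, which is false. So for two points $x,x'$ of this ball, $\zeta(x)-\zeta(x')$ has at most $2J$ nonzero entries, and
$$|M_b(x)-M_b(x')|\le\|\zeta(x)-\zeta(x')\|\le\sqrt2\,\|x-x'\|.$$
Every term thus has Lipschitz constant at most $2+2\sqrt2W\le G$.

Let $x_s$ be the sum of $e_u$ over the $N$ nonempty prefixes of $s$, so that $\|x_s\|^2\le2N$. Each $y_u(x_s)$ is within $N/(2J)\le\tau$ of $1$ for these prefixes, and of $0$ for all other nodes. Hence $M_b(x_s)=0$ for $b\not\preceq s$, and $P_a(x_s)\le-\frac14+2\tau\le0$ for $a\prec s$.

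Finally, let $a$ be the longest common prefix of $s$ and $s'$. Since $M_u\ge y_u-\tau$ and $W\ge2$,
$$g_s+g_{s'}\ge H_{a,a0}+H_{a,a1}\ge\tfrac32-4\tau-4\gamma(N-1)-2\gamma\ge1.\qquad∎$$

We also need to compare progress terms. Let $\bar M_a=(M_{a0}^2+M_{a1}^2)^{1/2}\le M_a$. For every non-leaf $a'\succeq a$ we have $|y_{a'0}+y_{a'1}|\le\sqrt2\bar M_a+2\tau$. Therefore
$$P_{a'}\le P_a+3\bar M_a-\gamma\qquad\text{whenever }a\prec a'.\tag{2}$$

### A.2 Few Functions Are Distinct Near Any Point

Fix $x$ with $\|x\|\le3R$. All quantities in this subsection are evaluated at $x$. We use two kinds of *pieces*, each with a set of leaves and a set of inner nodes.

- The piece $[u]$ has leaves $\{s\succeq u\}$ and inner nodes $\{v\succ u\}$.
- For $u\prec u'$, the piece $[u,u']$ has leaves $\{s\succeq u:s\not\succeq u'\}$ and inner nodes $\{v\succ u:v\not\succeq u'\}$.

A term is *inner* if one of its subscripts is an inner node. If $s$ is a leaf of the piece and $v$ is not inner, then $v\preceq s$ if and only if $v\preceq u$. So all leaves of a piece have the same non-inner terms.

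Call a piece *masked* if, for each of its leaves $s$, every inner term of $s$ is at most $g_s-\phi$.

**Lemma 2.** *The following pieces are masked:*

1. *$[u]$, if $M_u\le\phi$.*
2. *$[u]$, if some $c\preceq u$ has a sibling $c'$ with $M_{c'}\ge\max\{M_c,4M_u\}$.*
3. *$[u,u']$, if $|u|=i2^j$ and $|u'|=(i+1)2^j$ for some integers $i,j\ge0$, and $M_{u'}>\phi$ and $M_u\le(1+\omega)M_{u'}$.*

*Proof.* Fix a leaf $s$ of the piece. Every inner $P_a$ has $a\succ u$, and every inner $H_{a,b}$ has $b\succ u$.

*Case 1.* By (2), an inner $P_a$ is at most $P_u+3\phi-\gamma\le P_u-\phi$. An inner $H_{a,b}$ is at most $P_a+2W\phi-\gamma\le P_a-\phi$.

*A common step for Cases 2 and 3.* Suppose $H_{a^*,b^*}$ is a term of $s$ with $a^*\preceq u$, and that $\mu=M_{b^*}$ satisfies $\mu\ge\phi$ and $3\bar M_{a^*}\le5\mu$. Consider an inner term of $s$ that is either $P_a$, or $H_{a,b}$ with $M_b\le\mu/4$. Let $\hat a$ be the shorter of $a$ and $a^*$. By (2), the inner term is at most
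$$P_{\hat a}+5\mu-\gamma+W\mu/2\ \le\ H_{\hat a,b^*}-\mu\ \le\ g_s-\phi.\tag{3}$$

*Case 2.* By Case 1 we may assume $M_u>\phi$. Let $a^*$ be the parent of $c$ and let $b^*=c'$. Then $\bar M_{a^*}\le\sqrt2\mu$, and every inner mask has $M_b\le M_u\le\mu/4$. So (3) covers all inner terms.

*Case 3.* Take $a^*=u$ and $b^*=u'$. After (3), only the inner masks $H_{a,b}$ with $M_b>\mu/4$ remain.

If $b\succ u$ is incomparable with $u'$, then $M_b^2\le M_u^2-\mu^2\le3\omega\mu^2\le\mu^2/16$. So each remaining $b$ is comparable with $u'$. Since $a\prec b$, $a\prec s$ and $s\not\succeq u'$, it follows that $a\prec u'$. Nodes strictly between $u$ and $u'$ have type less than $j$, while $u$ and $u'$ have type at least $j$.

If $a\succ u$, then $H_{u,b}$ is a term of $s$ and $W_{u,b}\ge W_{a,b}+20$. By (2),
$$H_{u,b}-H_{a,b}\ge20M_b-3M_u\ge\mu.$$
If $a\preceq u$, then $b$ must be inner, so $u\prec b\prec u'$. Now $H_{a,u'}$ is a term of $s$ and $W_{a,u'}\ge W_{a,b}+20$, so
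$$H_{a,u'}-H_{a,b}\ge(20-2W\omega)\mu\ge\mu.\qquad∎$$

**Lemma 3.** *The leaves are covered by $O(h^3)$ masked pieces.*

*Proof.* The *heavy path* starts at the root and always moves to a child with the larger $M$, breaking ties arbitrarily. For $u$ off this path, let $c(u)$ be its shortest prefix off the path, and let $c'(u)$ be the sibling of $c(u)$.

Call $u$ *visible* if $M_u>\phi$ and either $u$ is on the heavy path or $M_u>M_{c'(u)}/4$. Prefixes of visible nodes are visible. If $u$ is not visible, then $[u]$ is masked by Lemma 2. We may therefore assume that the root is visible.

The *grade* of a visible node is $\lfloor\log_{1+\omega}M_u\rfloor$. A *segment* is a maximal connected set of visible nodes of one grade. Since $(1+\omega)^2<2$, two siblings cannot both have their parent's grade. So each segment is a downward path, from some $u$ to some $u'$.

The interval $[|u|,|u'|]$ splits into at most $2h$ dyadic intervals, and each gives a masked piece by Case 3. Add the pieces $[v]$ for the invisible children $v$ of $u'$. If $u'$ is a leaf, add $[u']$, which has no inner nodes. These at most $2h+2$ pieces cover every leaf whose longest visible prefix lies in the segment.

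It remains to show that there are $O(h^2)$ segments. Visible nodes have $\phi<M_u\le3\sqrt2R$, and the logarithm of the ratio of these bounds is $O(h)$. Segments that start on the heavy path have distinct grades, so there are $O(h/\omega)=O(h^2)$ of them.

Every other segment lies in the subtree of a visible node $c$ whose sibling $c'$ is on the heavy path. Their parent has $M^2>\frac{17}{16}M_{c'}^2$, and $M_{c'}>\phi$. Hence there are $O(h)$ such nodes $c$.

The visible nodes in the subtree of $c$ have $M\in(M_{c'}/4,M_{c'}]$, which allows $O(1/\omega)=O(h)$ grades. Distinct segments of one grade start at incomparable nodes, whose values $M^2$ sum to at most $M_c^2\le M_{c'}^2$. So each grade has fewer than $16$ segments in this subtree. The total is $O(h^2)$. ∎

### A.3 Proof of Theorem 2

Let $\psi(x)=3G(\|x\|-R)_+$. For $2R\le\|x\|\le3R$ we have $g_s(x)\le\frac34+G\|x\|<\psi(x)$. Define $f_s=\max\{g_s,\psi\}$ on $\{\|x\|\le3R\}$, and $f_s=\psi$ elsewhere.

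The two formulas agree on an annulus, so $f_s$ is locally, and hence globally, convex and $3G$-Lipschitz. By Lemma 1, $f_s\ge0$, $f_s(x_s)=0$ and $f_s+f_{s'}\ge1$ for $s\ne s'$.

Let $r=\phi/(3G)$ and consider the ball of radius $r$ around a point $x$. If $\|x\|>5R/2$, every $f_s$ equals $\psi$ on this ball, and we take $U=\emptyset$.

Otherwise, let $U$ consist of the endpoints of the pieces from Lemma 3. Two leaves with the same prefixes in $U$ belong to a common masked piece. Since $2Gr<\phi$, no inner term attains the maximum anywhere on the ball. Their non-inner terms are the same, so their functions $f_s$ agree on the ball.

Now take the Moreau envelope
$$\tilde f_s(x)=\min_{x'}\Big\{f_s(x')+\frac{3G}{r}\|x'-x\|^2\Big\}.$$
It is nonnegative, convex, $3G$-Lipschitz and $(6G/r)$-smooth, and satisfies $f_s-\phi/4\le\tilde f_s\le f_s$. The minimizer $x'$ is within $r/2$ of $x$. So functions that agree within distance $r$ of $x$ have envelopes that agree within distance $r/2$.

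Set $F_s(w)=\tilde f_s(Rw)/(3GR)$. This function is $1$-Lipschitz and vanishes at $x_s/R$. Its smoothness is $2R/r=O(h^2N^{3/2})$, and $F_s+F_{s'}\ge1/(6GR)=\Omega(1/(h\sqrt N))$. Finally, the prefixes of a leaf in $U$ are determined by the longest of them, so at most $|U|+1$ patterns occur. ∎

### A.4 Proof of Theorem 3

Let $\ell(w,s)=\lambda F_s(w)$ with $\lambda=3\alpha/\Delta$. Take the largest $N=2^h$ for which $\lambda\le1$ and $\lambda C_1h^2N^{3/2}\le\rho$. Then $N\le\alpha^{-2}$ and
$$N=\Omega\big(\min\{\alpha^{-2},\sqrt{\rho/\alpha}\}/\log^2(1/\alpha)\big).$$
The dataset consists of $n$ copies of a uniformly random leaf $s$. By Theorem 2, an $\alpha$-minimizer determines $s$, and the oracle's answer at $w$ is determined by which $u\in U(w)$ are prefixes of $s$.

Let $l=\lceil\log_2(4NQC_1h^3)\rceil$. Suppose the algorithm uses $T\le(N-2)/l$ rounds, and fix its random coins. Consider a simulated run in which, in round $i$, every node longer than $il$ is declared not to be a prefix of $s$. Patterns that no leaf realizes receive an arbitrary fixed answer.

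The simulated queries of round $i$ depend only on the first $(i-1)l$ bits of $s$. So each declaration is wrong with probability at most $2^{-l}$, and the two runs differ with probability at most $TQC_1h^32^{-l}\le1/4$. The simulated output depends on at most $N-2$ bits of $s$, so it succeeds with probability at most $1/4$. The real run therefore succeeds with probability at most $1/2$. ∎

## B Privacy and Upper Bounds: Proofs of Theorems 1 and 4

The parameters satisfy $\sigma\sqrt\theta\ge1/n$. Hence $A_K\le n$ and
$$K\le(\ln n)/\theta\le\Lambda\rho^{2/3}\le B.\tag{4}$$

### B.1 Proof of Theorem 1

Regard the noisy differences in Track and the noisy gradients in Step 4 as released. Given the earlier releases, the next query point, its noise subspace and the decision to abort are fixed. On every dataset, the quantity being perturbed lies in that subspace. So a release of sensitivity $s$ changes the log-density of the transcript by at most $s/\beta$. As in Rogers et al. (2016), it suffices to bound the sum of these changes along every transcript.

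The $j$-th difference has sensitivity at most $\frac2n\sum_{j^-<i\le j}c_i$, because $\min\{2,\cdot\}$ is subadditive. Each $i$ lies in at most one interval $(j^-,j]$ of each dyadic length, and so in at most $\Lambda$ of them. Each gradient in Step 4 has sensitivity at most $2/n$. By (4), the total is at most $(2B\Lambda+2K)/(n\beta)\le\epsilon$. ∎

### B.2 Accuracy of Algorithm 1

Assume $\rho\le n^{3/2}$. Then $\theta\ge1/(2n)$, $\rho'\le5n^2$ and $\sigma\ge1/n$.

**Lemma 4.** *Suppose every answer of Track in iteration $t$ is within $\sigma$ of the true gradient. Then Step 2 makes at most $3n^4$ calls, and*
$$\|\nabla\hat L_n(w_t)+\nu_t+(w_t-y)/\eta\|\le9\sigma,\qquad \sum_i\|u_{i+1}-u_i\|=O(\Lambda)\big(\|w_t-y\|+\eta\sigma\big).$$

*Proof.* The function $\Phi(u)=\hat L_n(u)+\|u-y\|^2/(2\eta)$ is $\rho'$-smooth and $(1/\eta)$-strongly convex. Let $u^*$ minimize it on $\mathcal H$, and write $\Gamma_i=\Phi(u_i)-\Phi(u^*)$ and $l_i=\|u_{i+1}-u_i\|$. Since $u_0$ minimizes the quadratic part on $\mathcal H$, we have $\Gamma_0\le2$.

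The vector $\nu=\rho'(u'_{i+1}-u_{i+1})$ lies in the normal cone of $\mathcal H$ at $u_{i+1}$. Also, $\nabla\Phi(u_i)+\nu$ is within $\sigma$ of $\rho'(u_i-u_{i+1})$. By smoothness,
$$\|\nabla\Phi(u_{i+1})+\nu\|\le2\rho'l_i+\sigma,\qquad \Gamma_i-\Gamma_{i+1}\ge\rho'l_i^2/2-\sigma l_i.\tag{5}$$
At the final step, the first inequality gives the bound $9\sigma$, and hence $\|w_t-u^*\|\le9\eta\sigma$. At every other step, $\Gamma_i-\Gamma_{i+1}\ge\rho'l_i^2/4\ge4\sigma^2/\rho'$. So there are at most $1+\rho'/(2\sigma^2)\le3n^4$ steps.

The exact projected gradient step fixes $u^*$ and is a contraction, which gives
$$\|u_{i+1}-u^*\|\le\Big(1-\frac1{\eta\rho'}\Big)\|u_i-u^*\|+\frac\sigma{\rho'}.$$
Since $\|u_0-u^*\|\le\|y-u^*\|$, all iterates are within $\bar r=\|w_t-y\|+9\eta\sigma$ of $u^*$. In particular, $l_i\le2\bar r$.

Let $i$ be any step other than the last two. Then $\Gamma_{i+1}\ge4\sigma^2/\rho'$. By convexity and (5), also $\Gamma_{i+1}\le\frac94\rho'l_i\bar r$. Therefore
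$$\frac{\Gamma_i}{\Gamma_{i+1}}\ge1+\frac{l_i}{9\bar r}\ge e^{l_i/(11\bar r)}.$$
Multiplying these inequalities and adding the last two steps gives $\sum_il_i\le11\bar r\ln(3n^4)+4\bar r$. ∎

**Lemma 5.** *With probability at least $0.8$, Algorithm 1 does not abort and has excess risk $O(\sigma\sqrt\theta)$.*

*Proof.* Each noise vector is a uniform direction in its subspace times an independent Gamma radius of shape $\min\{2k,p\}$ and scale $\beta$. Draw $2n^8\le2^\Lambda$ radii in advance. A radius exceeds $x$ with probability at most $4^ke^{-x/(2\beta)}$. So with probability at least $0.99$, all of them are at most $4\beta(k+\Lambda)=\sigma/\Lambda$. Condition on such radii. Each noise vector still has conditional mean zero.

The error of Track is a sum of at most $\Lambda$ noise vectors, so Lemma 4 applies. In particular, there are at most $3n^4K\le n^8$ calls. We analyze the run with the cost test removed, and check that test at the end.

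Put $a_t=\theta A_t=A_t-A_{t-1}$, $\ g_t=\nabla\hat L_n(w_t)+\nu_t$ and $x_t=(w_t-y)/\theta$. Since $\eta=\theta a_t$, Lemma 4 gives $\|a_tg_t+x_t\|\le9a_t\sigma$. The vector $g_t$ is a subgradient at $w_t$ of $\hat L_n$ restricted to $\mathcal H$, and $A_ty=A_{t-1}w_{t-1}+a_tv_{t-1}$. Hence
$$A_t\hat L_n(w_t)-A_{t-1}\hat L_n(w_{t-1})-a_t\hat L_n(w^\star)\le a_t\langle g_t,\ x_t+v_{t-1}-w^\star\rangle.$$
Let $\Psi_t=A_t(\hat L_n(w_t)-\hat L_n(w^\star))+\frac12\|v_t-w^\star\|^2$. Taking the expectation over the noise in Step 4,
$$\mathbb E\Psi_t-\Psi_{t-1}\le\langle a_tg_t,x_t\rangle+\tfrac12\|a_tg_t\|^2+\tfrac12a_t^2\sigma^2\le41a_t^2\sigma^2-\tfrac12\|x_t\|^2.$$
We have $\Psi_0\le3/2$ and $\sum_{t=1}^Ka_t^2\le1/\sigma^2$, because this sum is at most $\theta A_K^2$ and is empty when $K=0$. By Markov's inequality, with probability at least $0.9$,
$$\Psi_K+\tfrac12\sum_t\|x_t\|^2\le430.$$
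On this event the excess risk is at most $430/A_K\le860\,\sigma\sqrt\theta$.

On the same event, Lemma 4, Cauchy–Schwarz and (4) bound the total cost by
$$2K+O(\rho\Lambda\theta)\sum_t\big(\|x_t\|+a_t\sigma\big)=2K+O\big(\rho\Lambda\theta\sqrt K\big)=O\big(\Lambda^{3/2}\rho^{2/3}\big).$$
The hidden constant does not depend on $C_0$. For large $C_0$ the cost is at most $B$, so the algorithm does not abort. ∎

### B.3 Proof of Theorem 4

*The case $D=k\rho^{2/3}$.* Here $\rho\le n^{3/2}$. Run Algorithm 1 independently $\Lambda$ times, each with privacy parameter $\epsilon/(2\Lambda)$. Select one output by the exponential mechanism (McSherry and Talwar, 2007) with parameter $\epsilon/2$ and score $\hat L_n(0)-\hat L_n(w)$, whose sensitivity is at most $2/n$.

Selection adds $O(\log\Lambda/(n\epsilon))$ to the expected risk. By Lemma 5, all runs fail with probability at most $5^{-\Lambda}$. The expected excess risk is therefore $O(\Lambda^{9/2}(k+\Lambda)\rho^{1/3}/(n\epsilon))$, which is within the stated bound.

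In the other two cases we run $T$ steps of projected gradient descent, adding centered noise in $V(w_t)$ to each full gradient. If the noise has second moment at most $v^2$, the standard SGD bound for the average iterate is $\sqrt{(1+v^2)/T}$.

*The case $D=\ln(1/\delta)$.* Take $T=n^2$ and Gaussian noise of variance $\sigma_0^2=18T\ln(1/\delta)/(n\epsilon)^2$ per coordinate. By Bun and Steinke (2016), $T$ adaptive Gaussian releases of sensitivity $2/n$ are $(\mu+2\sqrt{\mu\ln(1/\delta)},\delta)$-private with $\mu=2T/(n\sigma_0)^2$. The first parameter is at most $\epsilon$. Since $v^2\le k\sigma_0^2$, the risk is $O(\sqrt{kD}/(n\epsilon))$.

*The case $D=n\epsilon$.* The bound is trivial unless $k\le n\epsilon$. Take $T=\lceil n\epsilon/k\rceil$ and noise with density proportional to $\exp(-n\epsilon\|\xi\|/(2T))$. Basic composition gives $(\epsilon,0)$-privacy. Here $v^2\le k(k+1)(2T/(n\epsilon))^2=O(1)$, so the risk is $O(\sqrt{k/(n\epsilon)})$. ∎

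## C Lower Bound: Proof of Theorem 5

The hypotheses give $k\le D\le n\epsilon$. Choose $N=2^h\in[4D/k,8D/k)$, and set
$$q=\Big\lfloor\frac{k}{C_1h^3}\Big\rfloor,\qquad \lambda=\frac1{23C_1h^2},\qquad n_0=\Big\lfloor\frac{qN}{16\epsilon}\Big\rfloor.$$
Then $2\le h=O(\log n)$ and $N^{3/2}\le23\rho$. For large $C$ we have $q\ge4$, and so $16\le qN\le D$ and $1\le n_0\le n$.

Split $w$ into $q$ blocks $w^{(j)}$, each of the dimension given by Theorem 2. The total dimension is $O(qN^7)=O(n^7)$. The examples are a symbol $\bot$, with zero loss, and the tuples of leaves $z=(s_1,\dots,s_q)$, with
$$\ell(w,z)=\frac\lambda q\sum_{j=1}^qF_{s_j}\big(\sqrt q\,w^{(j)}\big).$$
This loss is convex, $\lambda$-Lipschitz and $\rho$-smooth. At each point its gradients span at most $qC_1h^3\le k$ dimensions. Each $\ell(\cdot,z)$ has minimum $0$ on $\mathcal H$.

Let $E_z=\{w:\ell(w,z)<\lambda\Delta/4\}$. If $w\in E_z$, then more than half of the blocks have $F_{s_j}(\sqrt q\,w^{(j)})<\Delta/2$. In each such block, $w$ determines $s_j$. So any $w$ belongs to $E_z$ for at most $2^{q+qN/2}$ tuples, which is at most a $2^{-qN/4}$ fraction of all tuples.

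Let $S_z$ contain $z$ in a fixed set $I$ of at most $n_0$ positions, and $\bot$ elsewhere. Let $S_\bot$ contain only $\bot$. By group privacy,
$$\Pr[\mathcal A(S_z)\in E_z]\le e^{n_0\epsilon}\big(\Pr[\mathcal A(S_\bot)\in E_z]+\delta/\epsilon\big).$$
Here $\delta/\epsilon\le\sqrt\delta\le e^{-D/2}\le e^{-qN/2}$. Averaged over $z$, the right side is at most
$$e^{qN/16}\big(2^{-qN/4}+e^{-qN/2}\big)\le\tfrac12.$$
The expected excess risk, averaged over $z$, is therefore at least
$$\frac{|I|}{n}\cdot\frac{\lambda\Delta}8.\tag{6}$$
For $|I|=n_0$, this is
$$\Omega\Big(\frac{D}{h^3n\epsilon}\cdot\frac1{h^3\sqrt{D/k}}\Big)=\Omega\Big(\frac{\sqrt{kD}}{h^6\,n\epsilon}\Big),$$
which proves the first claim.

For the second claim, let $\mathcal P_z$ give mass $\pi=n_0/(2n)$ to $z$ and the rest to $\bot$. Since $m\pi\le1/32$, the public sample contains only $\bot$ with probability at least $31/32$. Independently, the set $I$ of private positions that receive $z$ satisfies
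$$\mathbb E\big[|I|\,\mathbf 1\{|I|\le n_0\}\big]=n\pi\Pr[\mathrm{Bin}(n-1,\pi)<n_0]\ge n_0/4.$$
Conditioning on $I$ and applying (6) gives the same bound up to a constant.

Finally, mix each $\mathcal P_z$ with the uniform distribution on $\mathcal Z$, giving the latter weight $\iota>0$. The range of $\Sigma(w)$ is then exactly $V(w)$ for every $w$ and $z$. The expected risk changes by $O(\iota(n+m))$, which is negligible for small enough $\iota$. ∎
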